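\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A short convergence proof for the sparse Bregman gradient method via one identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan and Yan proved that the entropic Bregman proximal gradient method, applied to an $\ell_0$-regularized convex function on the probability simplex, converges to a local minimizer at the rate $O(1/k)$, with an explicit lower bound on the nonzero entries of the limit. We give a short, self-contained proof of this theorem with the same constants. It rests on one identity for the relative entropy. Evaluated at three points, the identity yields the bound on the entries, the descent, and the convergence with its rate. The proof does not determine which entries the method keeps, and it invokes no general convergence theorem.
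\end{abstract}

\section{Introduction}

This paper concerns the problem of finding a sparse probability vector with a small loss:
\begin{equation}\label{opt}
\min_{\x\in S}\ F(\x):=f(\x)+\lambda\|\x\|_0,
\qquad S:=\{\x\in\R^n:\ \1_n^\top\x=1,\ \x\ge0\}.
\end{equation}
Here $f$ is convex and continuously differentiable, $\lambda>0$, and $\|\x\|_0$ is the size of the support of $\x$. Motivated by portfolio selection and hyperspectral unmixing, Pan and Yan~\cite{PY} applied the Bregman proximal gradient (BPG) method to~\eqref{opt}, using the relative entropy and a step size $\alpha$. Their main result~\cite[Theorem~4]{PY} says that the iterates converge to a local minimizer whose nonzero entries are at least $1-e^{-\alpha\lambda}$, with an explicit $O(1/k)$ rate once the support has settled.

Their proof has a combinatorial part and an analytic part. The first solves the subproblem of each iteration by sorting~\cite[Theorem~1]{PY}, shows that its cost is unimodal in the number of retained entries~\cite[Theorem~2]{PY}, and deduces the lower bound from these two results. The second applies the convergence theory of Bauschke, Bolte and Teboulle~\cite{BBT} on the final face of the simplex~\cite[Theorem~3 and Corollary~1]{PY}.

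A similar division appears in the Euclidean setting. Extending work of Blumensath and Davies~\cite{BD} on iterative hard thresholding, Lu~\cite{Lu} bounded the nonzero entries by means of the thresholding formula and then used the convergence of the projected gradient method. For separable Bregman divergences, Noarov et al.~\cite{Noarov} gave general conditions under which the $\ell_0$-regularized projection onto $S$ keeps the largest entries and has a cost that is convex in their number. For BPG without the $\ell_0$ term, the $O(1/k)$ rate is proved in~\cite{BBT,BDX,LFN}, and Teboulle~\cite{Teb} gave a streamlined account. Recently, Chen and So~\cite{CS} obtained convergence of the entropic iterates for a broad class of nonconvex smooth objectives.

This paper replaces both parts of the proof in~\cite{PY} by the identity~\eqref{identity}. It states that, on the face containing the new iterate, the unpenalized model exceeds its value at that iterate by exactly a relative entropy. We evaluate it at the new iterate with one entry deleted, at the previous iterate, and at a cluster point. The only tools are $\log t\le t-1$, the gradient inequality for convex functions, and the compactness of $S$.

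The ingredients are classical. The identity is a form of the Pythagorean identity for relative entropy~\cite{Csiszar} and is closely related to the three-point identity~\cite{CT}. The telescoping and cluster point arguments are the usual ones~\cite{BBT,Lu,Teb}, and we write them out in full. The nesting of the supports and the short final check of local minimality are as in~\cite{PY}. Our contribution is to apply the identity directly to the penalized step, where it controls the size of the entries as well as the convergence.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $\supp(\x)=\{i:x_i\ne0\}$. The all-ones vector is $\1_n$, and the $i$-th coordinate vector is $\boldsymbol e_i$. For $J\subseteq[n]$, the corresponding closed face of the simplex is $S_J=\{\bu\in S:\supp(\bu)\subseteq J\}$.

\section{The Algorithm and Its Analysis}

Subsections~\ref{sec:background} and~\ref{sec:iteration} fix the setting. Subsection~\ref{sec:identity} proves the identity and the bound on the entries, and Subsection~\ref{sec:convergence} proves the main theorem.

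\subsection{Background on the Bregman divergence}\label{sec:background}

On $S$, the Bregman divergence of $h(\x)=\sum_i x_i\log x_i$ is the relative entropy
\[
D_h(\bu,\bv)=\sum_{i\in\supp(\bu)}u_i\log\frac{u_i}{v_i},
\]
which is $+\infty$ unless $\supp(\bu)\subseteq\supp(\bv)$. Applying $\log t\le t-1$ to $t=\sqrt{v_i/u_i}$ gives the familiar bound
\begin{equation}\label{positive}
D_h(\bu,\bv)\ \ge\ 2-2\sum_{i=1}^n\sqrt{u_iv_i}\ =\ \sum_{i=1}^n\big(\sqrt{u_i}-\sqrt{v_i}\big)^2,
\qquad \bu,\bv\in S.
\end{equation}

\begin{definition}
Let $L>0$. We say that $f$ is $L$-smooth relative to $h$ on $S$ if
\begin{equation}\label{smooth}
f(\bu)\le f(\bv)+\langle\nabla f(\bv),\bu-\bv\rangle+LD_h(\bu,\bv)
\end{equation}
whenever $\bu,\bv\in S$ and all entries of $\bv$ are positive.
\end{definition}

\subsection{The BPG iteration for problem~\eqref{opt}}\label{sec:iteration}

Given $\alpha>0$ and $\x^0\in S$, the method of~\cite[Algorithm~2]{PY} chooses, for $k=0,1,\dots$,
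\begin{equation}\label{subproblem}
\x^{k+1}\in\arg\min_{\bu\in S}\ \big(Q_k(\bu)+\alpha\lambda\|\bu\|_0\big),
\end{equation}
where we have multiplied the objective by $\alpha$ and set
\[
Q_k(\bu)=\alpha f(\x^k)+\alpha\langle\nabla f(\x^k),\bu-\x^k\rangle+D_h(\bu,\x^k).
\]
A minimizer exists, since the objective is lower semicontinuous on $S$ and finite at $\x^k$. Write $I_k=\supp(\x^k)$. As $Q_k=+\infty$ outside $S_{I_k}$, we have $I_{k+1}\subseteq I_k$. Hence $I_k$ equals a fixed set $I$ for all large $k$.

In~\cite{PY}, the point $\x^0$ comes from an accelerated warm start, and ties in~\eqref{subproblem} go to the larger support. We allow any $\x^0\in S$ and any choice of minimizers. As in~\cite{PY}, the convergence statement refers to the infinite sequence, with no stopping test.

\subsection{An identity for the subproblem~\eqref{subproblem}}\label{sec:identity}

The penalty does not distinguish between vectors with the same support. This is all that the next theorem uses about it.

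\begin{theorem}\label{thm:identity}
For every $k\ge0$,
\begin{equation}\label{identity}
Q_k(\bu)=Q_k(\x^{k+1})+D_h(\bu,\x^{k+1})\qquad\text{for all }\bu\in S_{I_{k+1}}.
\end{equation}
\end{theorem}

\begin{proof}
Put $J=I_{k+1}$, $w_i=x_i^ke^{-\alpha\partial_if(\x^k)}$ and $Z_J=\sum_{i\in J}w_i$. Define $\bp\in S$ by $p_i=w_i/Z_J$ for $i\in J$ and $p_i=0$ otherwise. With $c=\alpha f(\x^k)-\alpha\langle\nabla f(\x^k),\x^k\rangle$, every $\bu\in S_J$ satisfies
\begin{equation}\label{gibbs}
Q_k(\bu)=c+\sum_{i\in\supp(\bu)}u_i\log\frac{u_i}{w_i}=c-\log Z_J+D_h(\bu,\bp).
\end{equation}
Both $\bp$ and $\x^{k+1}$ have support $J$, so the optimality of $\x^{k+1}$ gives $D_h(\x^{k+1},\bp)\le D_h(\bp,\bp)=0$. By~\eqref{positive}, $\x^{k+1}=\bp$, and~\eqref{gibbs} becomes~\eqref{identity}.
\end{proof}

\begin{corollary}\label{cor:floor}
For every $k\ge0$, each nonzero entry of $\x^{k+1}$ is at least $1-e^{-\alpha\lambda}$.
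\end{corollary}

\begin{proof}
Let $t=x_i^{k+1}>0$; we may assume $t<1$. The vector $\bu=(\x^{k+1}-t\boldsymbol e_i)/(1-t)\in S_{I_{k+1}}$ has one nonzero entry fewer than $\x^{k+1}$. The optimality of $\x^{k+1}$ and~\eqref{identity} therefore give
\[
\alpha\lambda\le Q_k(\bu)-Q_k(\x^{k+1})=D_h(\bu,\x^{k+1})=-\log(1-t).\qedhere
\]
\end{proof}

\subsection{Convergence analysis of the iteration~\eqref{subproblem}}\label{sec:convergence}

We now impose the hypothesis of~\cite{PY}. Differentiability is needed only at the points of $S$.

\begin{assumption}\label{assumption}
The function $f:\R^n\to(-\infty,\infty]$ is convex. On $S$, it is finite, continuously differentiable, and $L$-smooth relative to $h$.
\end{assumption}

Under this assumption, \eqref{smooth} holds for every $\bv\in S$. Indeed, it is trivial if $D_h(\bu,\bv)=+\infty$; otherwise, apply it at $(1-t)\bv+t\1_n/n$ and let $t\downarrow0$. For $0<\alpha\le1/L$, we thus have
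\begin{equation}\label{sandwich}
\alpha f(\bu)\ \le\ Q_k(\bu)\ \le\ \alpha f(\bu)+D_h(\bu,\x^k),\qquad \bu\in S,
\end{equation}
by~\eqref{smooth} on the left and by convexity on the right.

The following is~\cite[Theorem~4]{PY}, with the endpoint $\alpha=1/L$ also allowed.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{assumption} holds and $0<\alpha\le1/L$. Let $\{\x^k\}$ satisfy~\eqref{subproblem}, and let $I$ be its eventual support. Then $\x^k$ converges to a point $\x^*$ with the following properties.
\begin{enumerate}[i)]
\item $\supp(\x^*)=I$, and $x_i^*\ge1-e^{-\alpha\lambda}$ for all $i\in I$.
\item $\x^*$ minimizes $f$ over $S_I$.
\item Whenever $\supp(\x^M)=I$ and $K\ge M+1$,
\[
F(\x^K)-F(\x^*)\le\frac{D_h(\x^*,\x^M)}{\alpha(K-M)}.
\]
\item $\x^*$ is a local minimizer of $F$ over $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\x^*$ be a cluster point of $\{\x^k\}$ in the compact set $S$. It satisfies i) by Corollary~\ref{cor:floor}.

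Fix any $M$ with $I_M=I$, so that $I_k=I$ for all $k\ge M$. For $k\ge M$ and $\bu\in S_I$, the identity~\eqref{identity} and the bounds~\eqref{sandwich} give
\begin{equation}\label{step}
\alpha f(\x^{k+1})+D_h(\bu,\x^{k+1})\ \le\ Q_k(\bu)\ \le\ \alpha f(\bu)+D_h(\bu,\x^k),
\end{equation}
with all terms finite. Taking $\bu=\x^k$ shows that $f(\x^k)$ is nonincreasing for $k\ge M$. By continuity, its limit is $f(\x^*)$.

Next take $\bu=\x^*$. Since $f(\x^{k+1})\ge f(\x^*)$, the sequence $D_h(\x^*,\x^k)=\sum_{i\in I}x_i^*\log(x_i^*/x_i^k)$ is nonincreasing for $k\ge M$. It tends to $0$ along a subsequence on which $\x^k\to\x^*$, and hence along the whole sequence. By~\eqref{positive}, $\x^k\to\x^*$.

Summing~\eqref{step} and using the monotonicity of $f(\x^k)$, we obtain, for all $\bu\in S_I$ and $K>M$,
\[
f(\x^K)-f(\bu)\ \le\ \frac1{K-M}\sum_{k=M}^{K-1}\big(f(\x^{k+1})-f(\bu)\big)\ \le\ \frac{D_h(\bu,\x^M)}{\alpha(K-M)}.
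\]
Letting $K\to\infty$ proves ii). Taking $\bu=\x^*$ proves iii), because $\x^K$ and $\x^*$ have the same support.

Finally, every $\bu\in S$ close enough to $\x^*$ satisfies $\supp(\bu)\supseteq I$ and $f(\bu)>f(\x^*)-\lambda$. If $\supp(\bu)=I$, then $F(\bu)\ge F(\x^*)$ by ii). Otherwise $\|\bu\|_0\ge|I|+1$, and so $F(\bu)>F(\x^*)$. This proves iv).
\end{proof}

\begin{remark}
The sorting rule was not used above, but it is how one computes the iterates, and it also follows from~\eqref{gibbs}. That calculation is valid for every nonempty $J\subseteq I_k$. Among vectors with support $J$, the objective in~\eqref{subproblem} is therefore least at $\bp$, where it equals $c-\log Z_J+\alpha\lambda|J|$. Order the weights as $w_{(1)}\ge\dots\ge w_{(n)}$ and put $W_m=w_{(1)}+\dots+w_{(m)}$. The solutions are obtained by keeping and normalizing $m$ largest weights, where $m$ minimizes $\alpha\lambda m-\log W_m$. The increments $\alpha\lambda-\log(1+w_{(m+1)}/W_m)$ of this cost are nondecreasing in $m$, so the cost is unimodal. This recovers the rule of~\cite[Theorems~1 and~2]{PY}.
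\end{remark}

\begin{remark}
The local minimum in iv) need not be strict. For $n=2$, $f=0$, $\x^0=(1/2,1/2)^\top$ and $\alpha\lambda<\log2$, the iterates stay at $\x^0$, and $F$ is constant near $\x^0$.
\end{remark}

\section{Conclusion}

The convergence theorem of Pan and Yan follows from the identity~\eqref{identity}. Combined with the optimality of the new iterate, the identity bounds the nonzero entries from below. Combined with convexity and relative smoothness, it gives~\eqref{step}, and hence the convergence of the iterates, the optimality of the limit on its face, and the rate. Sorting, unimodality and the general convergence theory of Bregman methods are not needed for the theorem.

\end{document}
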